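\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm,enumitem}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}[theorem]{Question}
\newtheorem{theoremLet}{Theorem}
\renewcommand{\thetheoremLet}{\Alph{theoremLet}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate]{label={\roman*.},ref={(\roman*)}}
\newlist{enumdef}{enumerate}{1}
\setlist[enumdef]{before={\leavevmode},label={\arabic*.}}
\numberwithin{equation}{section}

\let\epsilon\varepsilon
\newcommand{\rn}{\bm}
\newcommand{\df}{\stackrel{\text{def}}{=}}
\newcommand{\symdiff}{\mathbin{\triangle}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\One}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
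\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\NS}{NS}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\VCN}{VCN}
\DeclareMathOperator{\mg}{margin}
\DeclareMathOperator{\cost}{cost}

\title{A polynomial packing lemma for convex sets\\ and learning heavy-tailed high-dimensional data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The high-arity packing lemma of Coregliano and Malliaris shows that, up to error $\epsilon$ under a product measure, there are boundedly many convex sets in $\RR^k$. The bound is doubly exponential in a power of $k$, and even under the Gaussian measure, learning a convex set takes $2^{\Omega(\sqrt{k})}$ examples.

We show that this curse of dimensionality disappears for heavy-tailed data. If the coordinates are independent with two-sided power tails of index $\alpha<2$ (for instance, Cauchy), then all convex sets are noise stable, uniformly in the dimension. Hence, for fixed $\epsilon$, they can be described with polynomially many bits and agnostically learned in polynomial time. We characterize the measures on $\RR$ that give dimension-free noise stability by a single tail inequality. When it fails, sums of independent samples already reproduce the Gaussian lower bound. Finally, we locate the transition between the two regimes: for $2<\alpha\leq 4$, the description length and the complexity of learning are $\exp(k^{1-2/\alpha})$, up to logarithmic factors in the exponent.
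\end{abstract}

\section{Introduction}

Coregliano and Malliaris~\cite{CM25} motivate their packing lemma by asking whether there are few convex sets. Given a product measure $\nu$ on $\RR^k$, let $N(\nu,\epsilon)$ be the least number of convex sets needed so that every convex set differs from one of them in measure at most $\epsilon$. Their lemma bounds $N(\nu,\epsilon)$ in terms of $k$ and $\epsilon$ alone. For high-dimensional data, however, what matters is the growth in $k$ of $\log N(\nu,\epsilon)$, the length of an approximate description of a convex set. On the vertices of the cube, every set is cut out by a convex set, so this length is exponential. In Gaussian space, it is still $2^{\Omega(\sqrt{k})}$. This suggests fixing the class and asking about the measure:

\begin{question}\label{qst:main}
Is there a non-degenerate product measure under which convex sets in $\RR^k$ have descriptions of length polynomial in $k$, or can even be learned in polynomial time? If so, what property of the measure is responsible?
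\end{question}

We show that the product of Cauchy distributions is such a measure. Under it, every convex set is close to a sum of functions of boundedly many coordinates each, where the bound depends only on the precision. In other words, these $k$-ary hypotheses are approximately of bounded arity. The responsible property is that both tails of the measure are at least comparable to its truncated second moment, and this condition is necessary as well as sufficient for such an arity reduction.

Here is the idea. A point outside a convex set has a certificate, namely a separating hyperplane. We assign to the certificate a cost, which is a soft count of the coordinates on which the separation relies. When tails are heavy, a point that has only expensive certificates can be pushed well past its hyperplane by enlarging one coordinate, and there are many ways of doing so. The new point has a cheaper certificate, and that certificate limits the number of ways in which the push can be undone. Comparing the two counts shows that most points have cheap certificates. The dimension never enters this comparison.

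\section{Technical preliminaries}

Haussler's packing lemma~\cite{Hau95} bounds the number of sets needed to approximate a class of finite VC dimension under an arbitrary measure. Convex sets have infinite VC dimension when $k\geq2$, but their traces on axis-parallel lines are intervals. They therefore have finite $\VCN_k$-dimension in the sense of high-arity PAC learning~\cite{CM24}, which by~\cite{CM25} is equivalent to a packing bound under product measures (see also~\cite{CT25,HMS26}). The general quantitative result is due to Harms and Yoshida.

\begin{theoremLet}[\cite{HY22}]\label{thm:HY}
Convex sets in $\RR^k$ can be agnostically learned under an unknown product measure in time $(2k/\epsilon)^{O(k)}$.
\end{theoremLet}

Better bounds are known for particular measures. Ball~\cite{Bal93} proved that convex sets have Gaussian surface area $O(k^{1/4})$, and Nazarov~\cite{Naz03} showed that random polytopes attain this order. Klivans, O'Donnell and Servedio drew the consequences for learning.

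\begin{theoremLet}[\cite{KOS08}]\label{thm:KOS}
Under the standard Gaussian measure, convex sets in $\RR^k$ can be agnostically learned in time $k^{O(\sqrt{k}/\epsilon^4)}$. For a small constant $\epsilon$, learning them requires $2^{\Omega(\sqrt{k})}$ examples.
\end{theoremLet}

Black, Blais and Harms~\cite{BBH24} obtained the bounds $2^{\widetilde O(k^{3/4})}$ and $2^{\Omega(\sqrt{k})}$ for the uniform measure on $\{-1,0,1\}^k$. Dimension-free results have so far required a restriction on the set. Halfspaces are uniformly noise stable~\cite{BKS99,Per04}, under every product measure~\cite{BOW10}, and there are bounds for polytopes that deteriorate with the number of facets~\cite{KOS08,Kan14}. Heavy tails are known to make random polytopes larger~\cite{GKKMR19}, but we know of no earlier improvement on Theorem~\ref{thm:HY} that exploits them. Nor do we know of any non-degenerate $\mu$ for which convex sets were shown to be learnable under $\mu^k$ from $2^{o(\sqrt{k})}$ examples.

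To state our main result, let $\cP_k(\mu)$ be the family of product measures on $\RR^k$ in which each coordinate is an affine function of finitely many independent samples from $\mu$. It contains $\mu^k$ and allows features to be rescaled or aggregated. The remaining terms are defined in Section~\ref{sec:old}.

\begin{theoremLet}\label{thm:main}
The following are equivalent for a probability measure $\mu$ on $\RR$ that is not a point mass:
\begin{enumerate}
\item\label{it:heavy} There exists $R$ such that for $\rn{x}\sim\mu$ and every $t>0$,
\begin{equation}\label{eq:heavy}
\EE\bigl[\min\{1,\rn{x}^2/t^2\}\bigr]\leq R\cdot\min\{\PP[\rn{x}>t],\PP[\rn{x}<-t]\}.
\end{equation}
\item\label{it:NS} The noise sensitivity $\NS_\delta(S)$ under $\mu^k$ tends to $0$ with $\delta$, uniformly over all $k$ and all convex $S\subseteq\RR^k$.
\item\label{it:pack} For every $\epsilon$, we have $\sup_{\nu\in\cP_k(\mu)}\log N(\nu,\epsilon)\leq k^{O(1)}$.
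\item\label{it:agn} For every $\epsilon$, convex sets can be agnostically learned at precision $\epsilon$ under an unknown $\nu\in\cP_k(\mu)$ in time $k^{O(1)}$.
\item\label{it:PAC} For every $\epsilon$, convex sets can be PAC learned at precision $\epsilon$ from $2^{o(\sqrt{k})}$ examples, uniformly over known $\nu\in\cP_k(\mu)$.
\end{enumerate}
Furthermore, if these hold, then $\NS_\delta(S)\leq C\delta^c$ in item~\ref{it:NS} and the exponents in items~\ref{it:pack} and~\ref{it:agn} are at most $C\epsilon^{-C}$, where $c,C>0$ depend only on $R$.
\end{theoremLet}

No density or symmetry is assumed. When $\mu$ is symmetric, a classical criterion of L\'evy~\cite{Lev37} says that~\eqref{eq:heavy} fails exactly when some subsequence of normalized sums of samples from $\mu$ converges to a Gaussian. So for symmetric measures, the lower bound of Theorem~\ref{thm:KOS} is the only obstruction to polynomial-time learning.

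Theorem~\ref{thm:main} leaves no room between polynomial and $2^{\Omega(\sqrt{k})}$ for the family $\cP_k(\mu)$. For the single measure $\mu^k$, every intermediate exponent occurs. Say that $\mu$ has \emph{power tails of index $\alpha>0$} if both $\PP[\rn{x}>t]$ and $\PP[\rn{x}<-t]$ lie between two positive constant multiples of $t^{-\alpha}$ for $t\geq1$. Examples are the symmetric $\alpha$-stable laws with $\alpha<2$, Student's law with $\alpha$ degrees of freedom, and two-sided Zipf laws.

\begin{theoremLet}\label{thm:phase}
Let $\mu$ have power tails of index $\alpha$. There exist $c,C,\epsilon_0>0$ such that the following hold for every $\epsilon\in(0,\epsilon_0]$ and every $k$ large enough in terms of $\mu$ and $\epsilon$:
\begin{enumerate}
\item If $\alpha<2$, then $k^{\epsilon^{-c}}\leq\log N(\mu^k,\epsilon)\leq k^{\epsilon^{-C}}$.
\item If $\alpha=2$, then $k^{\epsilon^{-c}}\leq\log N(\mu^k,\epsilon)\leq\exp(\epsilon^{-C}\log^3k)$.
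\item If $2<\alpha\leq4$, then
\[
\exp\bigl(c\,k^{1-2/\alpha}/\sqrt{\log k}\bigr)\leq\log N(\mu^k,\epsilon)\leq\exp\bigl(\epsilon^{-C}k^{1-2/\alpha}\log^3k\bigr).
\]
\end{enumerate}
The upper bounds also hold for the running time of agnostic learning, and the lower bounds also hold for the number of examples in PAC learning.
\end{theoremLet}

Thus the exponent $1-2/\alpha$ runs from $0$, where the variance becomes finite, to the Gaussian value $1/2$, where the fourth moment becomes finite.

The main new step is the bound on certificates (Lemma~\ref{lem:coupling} and Theorem~\ref{thm:cert}). The other steps adapt known ideas. Passing from certificates to noise stability is a soft version of the influence bound for narrow DNFs~\cite{Bop97}, close in spirit to the analysis of Talagrand's convex distance in~\cite{BLM09}. The algorithm is the $L^1$ regression of~\cite{KKMS08}, applied to a discretized product space as in~\cite{BOW10,HY22}. Two of the lower bounds adapt Talagrand's random DNFs~\cite{Tal96} and Nazarov's polytopes~\cite{Naz03}; similar constructions are used for convex sets in~\cite{BBH24,KOS08}.

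\medskip

Section~\ref{sec:old} recalls standard definitions, Section~\ref{sec:new} introduces the new ones, and Section~\ref{sec:main} contains the proofs.

\section{Packing, learning and noise definitions}\label{sec:old}

Random variables are in boldface, logarithms are natural, and convex sets are assumed to be Borel. For $x\in\RR^k$, we write $x^{i\gets s}$ for the result of replacing $x_i$ with $s$.

\begin{definition}[Packing and learning]
Let $\nu$ be a probability measure on $\RR^k$ and let $\epsilon\in(0,1)$.
\begin{enumdef}
\item $N(\nu,\epsilon)$ is the least size of a family of convex sets such that every convex $S$ satisfies $\nu(S\symdiff T)\leq\epsilon$ for some $T$ in the family.
\item The \emph{PAC sample complexity} $m(\nu,\epsilon)$ is the least $n$ for which some learner does the following for every convex $S$. Given $n$ independent points from $\nu$ labeled by $\One_S$, it returns with probability at least $2/3$ a Borel set $T$ with $\nu(S\symdiff T)\leq\epsilon$. The learner may be randomized and may depend on $\nu$.
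\item An \emph{agnostic learner} at precision $\epsilon$ receives independent samples from an arbitrary distribution on $\RR^k\times\{0,1\}$ with first marginal $\nu$. With probability at least $2/3$, it must return a hypothesis whose error exceeds the infimum of the errors of convex sets by at most $\epsilon$. The hypothesis need not be convex. The running time also bounds the time to evaluate the hypothesis, and comparing two reals takes one step.
\end{enumdef}
\end{definition}

\begin{definition}[Noise sensitivity and influence]
Let $\nu=\nu_1\otimes\cdots\otimes\nu_k$, let $f\in L^2(\nu)$ and let $\rn{x},\rn{s}\sim\nu$ be independent.
\begin{enumdef}
\item Obtain $\rn{x}'$ by replacing each $\rn{x}_i$ with $\rn{s}_i$ independently with probability $\delta$. The \emph{noise sensitivity} of $f$ is $\NS_\delta(f)\df\EE[(f(\rn{x})-f(\rn{x}'))^2]$. We write $\NS_\delta(S)\df\NS_\delta(\One_S)$.
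\item The \emph{total influence} of $f$ is $I(f)\df\sum_{i=1}^k\EE[(f(\rn{x})-f(\rn{x}^{i\gets\rn{s}_i}))_+^2]$.
\end{enumdef}
\end{definition}

Let $f=\sum_{A\subseteq[k]}f_A$ be the orthogonal (Efron--Stein) decomposition, in which $f_A$ depends only on the coordinates in $A$ and has mean zero in each of them. Then (see~\cite[Chapter~8]{OD14})
\begin{equation}\label{eq:ES}
\NS_\delta(f)=2\sum_A\bigl(1-(1-\delta)^{|A|}\bigr)\|f_A\|_2^2,\qquad I(f)=\sum_A|A|\cdot\|f_A\|_2^2.
\end{equation}
In particular, for every positive integer $D$,
\begin{equation}\label{eq:ES2}
\NS_\delta(f)\leq2\delta I(f),\qquad\sum_{|A|>D}\|f_A\|_2^2\leq\NS_{1/D}(f).
\end{equation}

\section{New concepts: heavy measures and certificates}\label{sec:new}

To prove the upper bounds of Theorems~\ref{thm:main} and~\ref{thm:phase} together, we allow the function $\min\{1,u^2\}$ in~\eqref{eq:heavy} to vary. For Theorem~\ref{thm:main}, the reader may take $\theta(u)=\min\{1,u^2\}$ and $L=4$ throughout.

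\begin{definition}[Heavy measures]
Let $L\geq2$ and $R\geq1$.
\begin{enumdef}
\item An \emph{$L$-gauge} is a continuous non-decreasing function $\theta\colon[0,\infty)\to[0,1]$ with $\theta(0)=0$, $\theta(1)=1$ and $\theta(2u)\leq L\theta(u)$ for all $u$. Note that $\theta$ is the distribution function of a random variable with values in $(0,1]$.
\item A probability measure $\mu$ on $\RR$ is \emph{$(\theta,R)$-heavy} if for $\rn{x}\sim\mu$ and every $t>0$,
\[
\EE\bigl[\theta(|\rn{x}|/t)\bigr]\leq R\cdot\min\{\PP[\rn{x}>t],\PP[\rn{x}<-t]\}.
\]
\item The \emph{effective arity} of $\theta$ in dimension $k$ is
\[
\Lambda_k(\theta)\df\sup_{0\leq u\leq1}\frac{u^2}{\theta(u)+1/k}.
\]
It is always at least $1/2$, and it is at most $1$ for $\theta(u)=\min\{1,u^2\}$.
\end{enumdef}
\end{definition}

\begin{definition}[Certificates]\label{def:cert}
Fix an $L$-gauge $\theta$, a product measure $\nu=\nu_1\otimes\cdots\otimes\nu_k$ and a non-empty compact convex set $S\subseteq\RR^k$.
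\begin{enumdef}
\item For $a,t\in\RR$, let $\psi_i(a,t)\df\EE_{\rn{s}\sim\nu_i}[\theta(|a|(|t|+|\rn{s}|))]$.
\item For $w,x\in\RR^k$, let
\[
\mg(w,x)\df w\cdot x-\max_{z\in S}w\cdot z,\qquad\cost(w,x)\df\sum_{i=1}^k\psi_i(w_i,x_i).
\]
\item A \emph{certificate} for $x$ is a vector $w$ with $\mg(w,x)>1$. We let $\varphi(x)$ be the infimum of $\cost(w,x)$ over all certificates for $x$. Thus $\varphi=\infty$ on $S$ and $\varphi\leq k$ outside $S$.
\end{enumdef}
\end{definition}

Margin and cost are continuous, so the infimum may be restricted to $w\in\QQ^k$, and $\varphi$ is Borel. The function $\psi_i$ takes values in $[0,1]$, is non-decreasing in $|t|$ and satisfies
\begin{equation}\label{eq:psi}
\psi_i(2a,t)\leq L\psi_i(a,t),\qquad\psi_i(a,t)\geq\theta(|at|),\qquad\EE_{\rn{s}\sim\nu_i}[\psi_i(a,\rn{s})]\leq2L\psi_i(a,t).
\end{equation}
The last inequality follows from $\theta(u+v)\leq L(\theta(u)+\theta(v))$.

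\section{Main results}\label{sec:main}

We first show that heavy tails give cheap certificates (Theorem~\ref{thm:cert}), hence noise stability (Theorem~\ref{thm:NS}), hence packing and learning (Theorem~\ref{thm:learn}). We then prove the converse (Theorem~\ref{thm:converse}) and treat power tails. Heaviness is used in the upper bounds only through the next lemma, which pushes one coordinate outward while increasing its density by at most a constant factor.

\begin{lemma}[Outward coupling]\label{lem:coupling}
Let $\theta$ be an $L$-gauge, let $\nu_i$ be $(\theta,R)$-heavy and let $B\df2L^2R$. There is a pair of real random variables $(\rn{x},\rn{y})$ with $\rn{x}\sim\nu_i$ such that:
\begin{enumerate}
\item the law of $\rn{y}$ is at most $B\nu_i$;
\item $|\rn{y}|\geq|\rn{x}|$ almost surely;
\item for $\nu_i$-almost every $t$ and all $a\in\RR$, we have $\PP[a(\rn{y}-t)\geq1\mid\rn{x}=t]\geq\psi_i(a,t)/2$.
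\end{enumerate}
\end{lemma}

\begin{proof}
Let $\rn{x},\rn{s}\sim\nu_i$ and $\rn{u}$ be independent, where $\rn{u}$ has distribution function $\theta$, and put $\rn{z}\df(|\rn{x}|+|\rn{s}|)/\rn{u}$. Then $\rn{z}\geq|\rn{x}|$ and $\PP[|a|\rn{z}\geq1\mid\rn{x}=t]=\psi_i(a,t)$. For $v>0$ and $\sigma\in\{-1,1\}$, heaviness gives
\begin{equation}\label{eq:dom}
\PP[2\rn{z}>v]=\EE\bigl[\theta\bigl(2(|\rn{x}|+|\rn{s}|)/v\bigr)\bigr]\leq2L^2\,\EE\bigl[\theta(|\rn{x}|/v)\bigr]\leq B\cdot\PP[\sigma\rn{x}>v].
\end{equation}
Let $\rho_\sigma$ be $B$ times the portion of $\nu_i$ of mass $1/B$ that lies furthest in direction $\sigma$, splitting an atom if needed. It is a probability measure with $\rho_\sigma\leq B\nu_i$, and it gives the set $\{y\mid\sigma y>v\}$ mass $\min\{1,B\cdot\PP[\sigma\rn{x}>v]\}$. By~\eqref{eq:dom}, the quantile coupling provides, on an extension of the probability space, variables $\rn{y}_\sigma\sim\rho_\sigma$ with $(\sigma\rn{y}_\sigma)_+\geq2\rn{z}$ almost surely.

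Let $\rn{y}\df\rn{y}_{\rn{\sigma}}$ for an independent uniform sign $\rn{\sigma}$. The first two items are immediate. For the third, if $\rn{\sigma}$ is the sign of $a$ and $|a|\rn{z}\geq1$, then $a(\rn{y}-\rn{x})\geq|a|(2\rn{z}-|\rn{x}|)\geq|a|\rn{z}\geq1$.
\end{proof}

\begin{theorem}[Heavy tails imply cheap certificates]\label{thm:cert}
In the setting of Definition~\ref{def:cert}, suppose that every $\nu_i$ is $(\theta,R)$-heavy. There exist $c,C>0$, depending only on $L$ and $R$, such that for every $K\geq1$,
\[
\nu(\{x\notin S\mid\varphi(x)\geq K\})\leq CK^{-c}.
\]
\end{theorem}

\begin{proof}
Let $\rn{x}\sim\nu$, fix $K\geq2$ and let $E\df\{x\notin S\mid\varphi(x)>2LK\}$. We claim that
\begin{equation}\label{eq:key}
\nu(E)\leq C_1\cdot\EE\left[\frac{\varphi(\rn{x})}{K}\cdot\One[\varphi(\rn{x})\leq K]\right],\qquad\text{where }C_1\df4BL^2.
\end{equation}
For each $i$, draw $\rn{y}_i$ from its conditional law given $\rn{x}_i$ in Lemma~\ref{lem:coupling}, independently of the other coordinates, and let $\rn{x}^{(i)}\df\rn{x}^{i\gets\rn{y}_i}$. The law of $\rn{x}^{(i)}$ is at most $B\nu$. We estimate in two ways the quantity
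\[
T\df\sum_{i=1}^k\PP\bigl[\rn{x}\in E\text{ and }\varphi(\rn{x}^{(i)})\leq K\bigr].
\]

For the lower bound, fix $x\in E$. It has a certificate, whose cost exceeds $K/2$. Scaling the certificate down continuously, we find $w$ with $\mg(w,x)>0$ and $\cost(w,x)=K/2$. Whenever $w_i(s-x_i)\geq1$, the vector $w$ is a certificate for $x^{i\gets s}$ of cost at most $K/2+1\leq K$. So for almost every $x\in E$, Lemma~\ref{lem:coupling} gives
\[
\sum_{i=1}^k\PP\bigl[\varphi(\rn{x}^{(i)})\leq K\bigm|\rn{x}=x\bigr]\geq\frac12\sum_{i=1}^k\psi_i(w_i,x_i)=\frac K4.
\]
Hence $T\geq K\nu(E)/4$.

For the upper bound, fix $\eta\in(0,1)$. For each $y$ with $\varphi(y)\leq K$, let $w=w(y)$ be the first certificate for $y$, in a fixed enumeration of $\QQ^k$, that has cost at most $\varphi(y)+\eta$. Let
\[
J(y)\df\{i\in[k]\mid|w_iy_i|>1/4\}.
\]
Since $\theta(1/4)\geq L^{-2}$, we get from~\eqref{eq:psi} that $|J(y)|\leq L^2(\varphi(y)+\eta)$.

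Suppose that $x$ differs from $y$ only in a coordinate $i\notin J(y)$ and that $|x_i|\leq|y_i|$. Then $\mg(w,x)>1/2$, so $2w$ is a certificate for $x$. Its cost is at most $L\cdot\cost(w,y)\leq2LK$, so $x\notin E$. Since $|\rn{x}_i|\leq|\rn{y}_i|$ almost surely, it follows that
\[
T\leq\sum_{i=1}^k\PP\bigl[\varphi(\rn{x}^{(i)})\leq K\text{ and }i\in J(\rn{x}^{(i)})\bigr]
\leq BL^2\cdot\EE\bigl[(\varphi(\rn{x})+\eta)\One[\varphi(\rn{x})\leq K]\bigr].
\]
Letting $\eta\to0$ proves~\eqref{eq:key}.

We now iterate this inequality. Let
\[
g(K)\df\EE\bigl[\min\{1,\varphi(\rn{x})/K\}\One[\rn{x}\notin S]\bigr],\qquad
h(K)\df\EE\bigl[\min\{1,\varphi(\rn{x})/K\}\One[\varphi(\rn{x})\leq2LK]\bigr].
\]
By~\eqref{eq:key}, we have $g(K)=h(K)+\nu(E)\leq(1+C_1)h(K)$. Replacing $K$ with $4LK$ never increases $\min\{1,\varphi/K\}$, and at least halves it where $\varphi\leq2LK$. Therefore
\[
g(4LK)\leq g(K)-\frac{h(K)}2\leq\left(1-\frac1{2+2C_1}\right)g(K)\qquad(K\geq2).
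\]
As $g$ is non-increasing and at most $1$, we get $g(K)\leq CK^{-c}$ for all $K\geq1$. The measure in the statement is at most $g(K)$.
\end{proof}

\begin{theorem}[Heavy tails imply noise stability]\label{thm:NS}
Let $\theta$ be an $L$-gauge and let $\nu$ be a product of $k$ measures that are $(\theta,R)$-heavy. There exist $c,C>0$, depending only on $L$ and $R$, such that for every convex $S\subseteq\RR^k$ and every $\delta\in(0,1]$,
\[
\NS_\delta(S)\leq C\bigl(\delta\Lambda_k(\theta)\bigr)^c.
\]
\end{theorem}

\begin{proof}
The set $S$ is approximated in measure by its compact subsets, and their convex hulls are compact subsets of $S$. So we may assume that $S$ is compact and non-empty. Write $\Lambda\df\Lambda_k(\theta)$, fix $K\geq1$ and define
\[
v(w,x)\df\max\bigl\{0,\min\{1,\ \mg(w,x),\ 2-\cost(w,x)/K\}\bigr\},\qquad F(x)\df\sup_{w\in\QQ^k}v(w,x).
\]
Then $F$ takes values in $[0,1]$, vanishes on $S$ and equals $1$ where $\varphi<K$. By Theorem~\ref{thm:cert},
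\begin{equation}\label{eq:Fclose}
\|F-(1-\One_S)\|_2^2\leq CK^{-c}.
\end{equation}

To bound $I(F)$, fix $x$ with $F(x)>0$ and $\eta\in(0,F(x))$, and choose $w\in\QQ^k$ with $v(w,x)\geq F(x)-\eta$. Then $\cost(w,x)<2K$. Replacing $x_i$ with $s$ lowers the margin by at most $a_i(s)\df|w_i|(|x_i|+|s|)$ and raises the cost by at most $\psi_i(w_i,s)\leq1$. Hence
\[
\bigl(F(x)-\eta-F(x^{i\gets s})\bigr)_+^2\leq\min\{1,a_i(s)^2\}+\psi_i(w_i,s)\leq\Lambda\left(\theta(a_i(s))+\frac1k\right)+\psi_i(w_i,s).
\]
Average over $s\sim\nu_i$ and sum over $i$. By the definition of $\psi_i$ and~\eqref{eq:psi}, the right-hand side becomes at most
\[
\Lambda(\cost(w,x)+1)+2L\cdot\cost(w,x)\leq(3+8L)K\Lambda.
\]
Points with $F(x)=0$ contribute nothing to $I(F)$. Letting $\eta\to0$ and averaging over $x$, we conclude that $I(F)\leq(3+8L)K\Lambda$.

By~\eqref{eq:ES2}, \eqref{eq:Fclose} and the triangle inequality in $L^2$,
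\[
\NS_\delta(S)\leq2\NS_\delta(F)+8CK^{-c}\leq4(3+8L)K\delta\Lambda+8CK^{-c}.
\]
If $\delta\Lambda\leq1$, take $K\df(\delta\Lambda)^{-1/2}$ and adjust the constants. Otherwise the result is trivial.
\end{proof}

The next step follows~\cite{KKMS08,BOW10,HY22}. We include the argument because our marginals are unknown and may have atoms.

\begin{theorem}[Noise stability implies packing and learning]\label{thm:learn}
Let $\nu$ be a product measure on $\RR^k$, let $\epsilon\in(0,1)$ and let $D$ be a positive integer such that $\NS_{1/D}(S)\leq\epsilon^2/64$ for every convex $S$. Then $\log N(\nu,\epsilon)\leq(2k/\epsilon)^{O(D)}$. Furthermore, an algorithm that knows only $k$, $\epsilon$ and $D$ agnostically learns convex sets under $\nu$ at precision $\epsilon$ in time $(2k/\epsilon)^{O(D)}$.
\end{theorem}

\begin{proof}
Let $\eta\df\epsilon^2/(32k)$ and draw $O(\eta^{-1}\log(k/\eta))$ points from $\nu$. Partition the $i$th axis into \emph{cells}: the singletons of the observed $i$th coordinates, and the open intervals that remain. By the $\epsilon$-net theorem for intervals, with probability at least $0.9$ every open cell on every axis has measure at most $\eta$. Fix such partitions. Let $\cV$ be the span of all products of at most $D$ functions of the form $\One[x_i\in Q]$, where $Q$ is a cell of the $i$th axis. The number $d$ of these products is $(2k/\epsilon)^{O(D)}$.

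Let $f\df\One_S$ with $S$ convex. Let $\Pi_i$ be the operator that averages the $i$th coordinate over its cell, and let $\Pi\df\Pi_1\cdots\Pi_k$. On each line in direction $i$, the function $f$ is non-constant on at most two cells, both open, so $\|f-\Pi_if\|_2^2\leq\eta/2$. The $\Pi_i$ are commuting orthogonal projections, hence $\|f-\Pi f\|_2^2\leq k\eta/2$. The function $P_S\df\Pi\sum_{|A|\leq D}f_A$ lies in $\cV$, has norm at most $1$ and, by~\eqref{eq:ES2}, satisfies
\[
\|f-P_S\|_2^2=\|f-\Pi f\|_2^2+\Bigl\|\Pi\sum_{|A|>D}f_A\Bigr\|_2^2\leq\frac{\epsilon^2}{32}\leq\left(\frac\epsilon5\right)^2.
\]

If $\nu(S\symdiff S')>\epsilon$, then $\|P_S-P_{S'}\|_2>3\sqrt\epsilon/5$. By a volume comparison in the unit ball of $\cV$, a family of convex sets with pairwise distances greater than $\epsilon$ has at most $(5/\sqrt\epsilon)^d$ members. A maximal such family witnesses the bound on $N(\nu,\epsilon)$.

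To learn, draw $O(d/\epsilon^2)$ fresh examples $(x,y)$. Find $P\in\cV$ minimizing the empirical mean of $|P(x)-y|$ by linear programming, and return $\One[P>\tau]$ for the threshold $\tau$ of least empirical error. Averaging over $\tau\in[0,1]$ shows that this error is at most the empirical mean of $|P(x)-y|$.

Let $\mathrm{opt}$ be the infimum of the errors of convex sets, and let $S$ be a convex set with error at most $\mathrm{opt}+\epsilon/5$. Then $|P_S(x)-y|$ has mean at most $\mathrm{opt}+2\epsilon/5$ and second moment at most $4$. By Chebyshev's inequality, its empirical mean is at most $\mathrm{opt}+3\epsilon/5$ with probability at least $0.9$, and then so is the empirical error of our hypothesis. Thresholds of functions in $\cV$ have VC dimension at most $d$. So by uniform convergence~\cite[Theorem~6.8]{SB14}, with probability at least $0.9$ the true error exceeds the empirical one by at most $\epsilon/5$. Altogether the algorithm succeeds with probability at least $0.7$.
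\end{proof}

All our lower bounds come from families of halfspaces that cover much of the space exactly once. The deduction for sample complexity is the counting argument of Benedek and Itai~\cite{BI91}, a version of which also appears in~\cite{CM25}.

\begin{lemma}\label{lem:pieces}
Let $\rn{x}\sim\nu$ and let $H_1,\ldots,H_n\subseteq\RR^k$ be halfspaces. For each $l$, let $E_l$ be an event of probability $p_l$ on which $\rn{x}$ lies in $H_l$ and in no $H_{l'}$ with $l'\neq l$. If $0<\epsilon\leq\frac14\sum_lp_l$, then
\[
\log N(\nu,\epsilon)\geq M\quad\text{and}\quad m(\nu,\epsilon)\geq M-1,\qquad\text{where }M\df\frac{(\sum_lp_l)^2}{8\sum_lp_l^2}.
\]
\end{lemma}

\begin{proof}
Pick $\rn{U}\subseteq[n]$ uniformly at random and let $\rn{S}$ be the complement of $\bigcup_{l\in\rn{U}}H_l$, which is convex. Fix a Borel set $T$. The events $E_l$ are disjoint, so
\[
\nu(\rn{S}\symdiff T)\geq\sum_l\PP\bigl[E_l\text{ and }\rn{x}\in\rn{S}\symdiff T\bigm|\rn{U}\bigr].
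\]
The $l$th term depends only on whether $l\in\rn{U}$, lies in $[0,p_l]$ and has mean $p_l/2$. By Hoeffding's inequality, $\PP[\nu(\rn{S}\symdiff T)\leq\epsilon]\leq e^{-M}$, which gives the first bound.

For the second, fix the $m$ sample points and the randomness of the learner, both of which are independent of $\rn{U}$. The learner then has at most $2^m$ possible outputs, so it succeeds on the target $\rn{S}$ with probability at most $2^me^{-M}$. This is less than $2/3$ if $m<M-1$.
\end{proof}

\begin{theorem}[Without heavy tails there are many convex sets]\label{thm:converse}
Suppose that $\mu$ is not a point mass and that~\eqref{eq:heavy} holds for no $R$. There exist $c,\epsilon_0>0$ such that for every large $k$, some $\nu\in\cP_k(\mu)$ has both $\log N(\nu,\epsilon_0)\geq e^{c\sqrt k}$ and $m(\nu,\epsilon_0)\geq e^{c\sqrt k}$.
\end{theorem}

\begin{proof}
Constants in this proof depend only on $\mu$. Let $\rn{x}\sim\mu$ and $V(t)\df\EE[\min\{1,\rn{x}^2/t^2\}]$. If both tails of $\mu$ are positive everywhere, then~\eqref{eq:heavy} holds with some $R$ on each bounded range of $t$. So whether or not a tail vanishes, after reflecting $\mu$ if needed we have
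\begin{equation}\label{eq:light}
\liminf_{t\to\infty}\frac{\PP[\rn{x}>t]}{V(t)}=0.
\end{equation}

We first construct the marginal of $\nu$. Let $[x]_t\df\max\{-t,\min\{x,t\}\}$. The variance of $[\rn{x}]_t$ is non-decreasing in $t$ and eventually positive. If $b$ is a median of $\mu$ and $t\geq|b|$, then $\EE[[\rn{x}]_t^2]\leq4\Var([\rn{x}]_t)+2b^2$. Hence $v\df\Var([\rn{x}]_t/t)$ satisfies $V(t)/C_0\leq v\leq1$ for all large $t$. Let $\ell\df\lceil1/v\rceil$, so that $\ell\leq2C_0/V(t)$. For independent $\rn{x}_1,\ldots,\rn{x}_\ell\sim\mu$, put
\[
\rn{z}\df\frac1t\sum_{i=1}^\ell\bigl(\rn{x}_i-\EE[[\rn{x}]_t]\bigr),\qquad
\rn{w}\df\frac1t\sum_{i=1}^\ell\bigl([\rn{x}_i]_t-\EE[[\rn{x}]_t]\bigr).
\]
Let $\rn{z}'\df\rn{z}$ if all $\rn{x}_i\leq t$, and $\rn{z}'\df-\infty$ otherwise. Then $\rn{z}'\leq\rn{w}$. By~\eqref{eq:light}, we can choose a large $t$ for which $\eta\df\PP[\rn{z}'\neq\rn{z}]$ is as small as we like in terms of $k$. We let $\nu$ be the $k$th power of the law of $\rn{z}$.

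The variable $\rn{w}$ has variance in $[1,2]$ and is a sum of independent centered terms of absolute value at most $2$. Therefore
\begin{equation}\label{eq:mgf}
\EE[\rn{w}^4]\leq20,\qquad\EE[e^{s\rn{w}}]\leq\exp(s^2e^{2s})\quad(s\geq0).
\end{equation}
By H\"older's inequality, $\EE[\rn{w}_+]=\EE[|\rn{w}|]/2\geq1/9$. Cauchy--Schwarz then gives $\PP[\rn{w}\geq c_0]\geq c_0$ for an absolute constant $c_0>0$. The event that all $\rn{x}_i\geq-t$ has probability at least $(1-V(t))^\ell\geq e^{-4C_0}$, as $V(t)\leq1/2$ for large $t$. Both events are increasing in the $\rn{x}_i$, so they are positively correlated by Harris's inequality. Since $\rn{z}'=\rn{w}$ when all $|\rn{x}_i|\leq t$, for small $\eta$ we get
\begin{equation}\label{eq:pos}
\PP[\rn{z}'\geq c_0]\geq c_0e^{-4C_0}-\eta\geq c_1\df c_0e^{-4C_0}/2.
\end{equation}

Next we choose a threshold. Let $r\df\lfloor\sqrt k\rfloor$, and let $q(u)$ be the probability that a sum of $r$ independent copies of $\rn{z}'$ is at least $u$. Define $\lambda>0$ by $c_1e^{\lambda c_0}=e$. The supremum of $e^{\lambda u}q(u)$ over $u\in\RR$ is finite by~\eqref{eq:mgf}, and it is at least $e^r$ by~\eqref{eq:pos}. Choose $u_*$ attaining at least half of this supremum and let $p\df q(u_*)>0$. Then
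\begin{equation}\label{eq:tilt}
q(u_*-y)\leq2e^{\lambda y}p\qquad(y\in\RR).
\end{equation}
Moreover, $u_*\geq r/(2\lambda)$. So~\eqref{eq:mgf} with a small constant $s$ gives $p\leq e^{-c_2r}$.

Finally we choose the halfspaces. Index $r^2$ of the coordinates by $[r]\times[r]$ and realize them by independent copies $(\rn{z}_{ij},\rn{z}'_{ij})$ of $(\rn{z},\rn{z}')$. For $a\colon[r]\to[r]$, let $H_a\df\{z\mid\sum_iz_{i,a(i)}\geq u_*\}$, and let $A_a$ be the event $\sum_i\rn{z}'_{i,a(i)}\geq u_*$, which has probability $p$.

Suppose that $a$ and $a'$ agree in exactly $d$ places, and condition on the $d$ shared variables, whose sum we call $y$. Then $A_a$ and $A_{a'}$ are independent. By~\eqref{eq:pos} and~\eqref{eq:tilt}, each has conditional probability at most $c_1^{-d}q(u_*-y)\leq2c_1^{-d}e^{\lambda y}p$, which we read as $0$ when $y=-\infty$. Using~\eqref{eq:mgf} with $s=2\lambda$, we get $\PP[A_a\cap A_{a'}]\leq4C_1^dp^2$. For independent uniform $a,a'$, the number $d$ is binomial with parameters $r$ and $1/r$. So the average of $\PP[A_a\cap A_{a'}]$ is at most $C_2p^2$, where $C_2\df4e^{C_1}$.

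Pick $a_1,\ldots,a_n$ independently and uniformly, where $n\df\lfloor1/(2C_2p)\rfloor$. For large $k$, the probability that exactly one of the $A_{a_l}$ occurs is on average at least $np-C_2n^2p^2\geq1/(8C_2)$. Fix a choice attaining this. Let $E_l$ be the event that $A_{a_l}$ is the only one to occur and that $\rn{z}'_{ij}=\rn{z}_{ij}$ for all $i,j$. Then $p_l\leq e^{-c_2r}$, and for small $\eta$ we have $\sum_lp_l\geq1/(8C_2)-k\eta\geq1/(16C_2)$. Lemma~\ref{lem:pieces} applies to the $H_{a_l}$ with $\epsilon_0\df1/(64C_2)$ and $M\geq e^{c_2r}/(128C_2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:NS} with $\theta(u)=\min\{1,u^2\}$ shows that item~\ref{it:heavy} implies item~\ref{it:NS}, with the bound $C\delta^c$.

Any uniform bound in item~\ref{it:NS} carries over to every $\nu\in\cP_k(\mu)$. Indeed, $\nu$ is the image of some $\mu^n$ under an affine map whose $k$ outputs depend on disjoint blocks of inputs, and the preimage of a convex set is convex. Resampling an output amounts to resampling its whole block. For this noise, the first formula in~\eqref{eq:ES} holds with $|A|$ replaced by the number of blocks that meet $A$, which is at most $|A|$. So $\NS_\delta(S)$ under $\nu$ is at most the noise sensitivity of the preimage under $\mu^n$.

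Thus, under item~\ref{it:NS}, Theorem~\ref{thm:learn} applies with $D$ independent of $k$ and $\nu$, and gives items~\ref{it:pack} and~\ref{it:agn}. Under item~\ref{it:heavy}, we can take $D$ polynomial in $1/\epsilon$. Item~\ref{it:agn} clearly implies item~\ref{it:PAC}. By Theorem~\ref{thm:converse}, each of items~\ref{it:pack} and~\ref{it:PAC} implies item~\ref{it:heavy}.
\end{proof}

For Theorem~\ref{thm:phase}, we need two lower bounds for the measure $\mu^k$ itself. The first shows that the degree of the polynomial must grow as a power of $1/\epsilon$.

\begin{lemma}\label{lem:top}
Let $\mu$ have power tails of index $\alpha$. There exists $c>0$ such that for every positive integer $r$, every $\epsilon\leq cr^{-2-1/\alpha}$ and every $k$ large enough in terms of $\mu$ and $r$, both $\log N(\mu^k,\epsilon)$ and $m(\mu^k,\epsilon)$ are at least $\frac18\binom kr-1$.
\end{lemma}

\begin{proof}
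Let $\rn{x}_{(1)}\geq\cdots\geq\rn{x}_{(k)}$ be the sorted coordinates of $\rn{x}\sim\mu^k$, and let $a\df c_1(k/r)^{1/\alpha}$. Choose the constant $c_1$ so that the expected number of coordinates above $2a$ is at least $20r$. Then choose an integer constant $C_1\geq2$ so that the expected numbers of coordinates above $a$ and above $C_1k^{1/\alpha}$ are at most $C_1r/10$ and $1/10$, respectively. By the inequalities of Chebyshev and Markov, for large $k$, with probability at least $1/2$ we have
\[
\rn{x}_{(1)}\leq C_1k^{1/\alpha},\qquad\rn{x}_{(r)}>2a,\qquad0<\rn{x}_{(C_1r)}\leq a.
\]

For $r\leq j<C_1r$ and $u\in\RR$, consider the $\binom kj$ halfspaces $\{x\mid\sum_{i\in A}x_i>u\}$ with $|A|=j$. The values of $u$ for which $\rn{x}$ lies in exactly one of them form an interval of length $\rn{x}_{(j)}-\rn{x}_{(j+1)}$. On the event above, these intervals lie in $[0,C_1^2rk^{1/\alpha}]$ and their lengths add up to at least $a$. Averaging over $j$ and $u$, we find a choice for which $\rn{x}$ lies in exactly one halfspace with probability at least
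\[
\frac{a}{2C_1^3r^2k^{1/\alpha}}=\frac{c_1}{2C_1^3}\cdot r^{-2-1/\alpha}.
\]
By symmetry, this probability is divided equally among the halfspaces. So Lemma~\ref{lem:pieces} applies with $M=\frac18\binom kj\geq\frac18\binom kr$.
\end{proof}

The second uses Nazarov's polytopes, for which it suffices that the Euclidean norm be concentrated.

\begin{lemma}\label{lem:shell}
Let $2<\alpha\leq4$. Suppose that $\mu$ is not a point mass and that $\PP[|\rn{x}|>t]=O(t^{-\alpha})$ for $\rn{x}\sim\mu$. There exist $c,\epsilon_0>0$ such that for every large $k$, both $\log N(\mu^k,\epsilon_0)$ and $m(\mu^k,\epsilon_0)$ are at least $\exp(ck^{1-2/\alpha}/\sqrt{\log k})$.
\end{lemma}

\begin{proof}
After an affine change of variable, $\mu$ has mean $0$ and variance $1$. Let $t\df C_1k^{1/\alpha}$, with $C_1$ such that $k\PP[|\rn{x}|>t]\leq1/4$. Integrating the tail bound gives
\[
k\EE\bigl[\rn{x}^2\One[|\rn{x}|>t]\bigr]=O(k^{2/\alpha}),\qquad k\EE\bigl[\rn{x}^4\One[|\rn{x}|\leq t]\bigr]=O(k^{4/\alpha}\log k).
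\]
Define $r>0$ by $r^2\df c_1k^{1-2/\alpha}/\sqrt{\log k}$. By Chebyshev's inequality, if the constant $c_1$ is small enough, then the shell
\[
\Sigma\df\bigl\{x\in\RR^k\bigm|k(1-r^{-2})\leq\|x\|^2\leq k(1+r^{-2})\bigr\}
\]
has $\mu^k(\Sigma)\geq1/2$. Note that $r\to\infty$ and $r^2=o(k)$.

Let $\Psi$ be the standard Gaussian tail function, so that $\Psi(u)$ is within constant factors of $e^{-u^2/2}/u$ for $u\geq1$. Let $n\df\lceil1/\Psi(r)\rceil$, and for independent standard Gaussian vectors $\rn{g}_1,\ldots,\rn{g}_n$, let $\rn{H}_l\df\{x\mid\rn{g}_l\cdot x>r\sqrt k\}$. Let $\rn{p}_l$ be the measure of the set of points of $\Sigma$ that lie in $\rn{H}_l$ only.

A point $x\in\Sigma$ lies in $\rn{H}_l$ with probability $\Psi(r\sqrt k/\|x\|)$. This is within constant factors of $1/n$, since the square of the argument differs from $r^2$ by at most $2$. So $x$ lies in exactly one halfspace with probability bounded below, and $\EE[\sum_l\rn{p}_l]\geq2c_2$ for an absolute constant $c_2>0$. As $\sum_l\rn{p}_l\leq1$, we get $\PP[\sum_l\rn{p}_l\geq c_2]\geq c_2$.

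If $x,x'\in\Sigma$ and $\|x-x'\|^2\geq3k/2$, then $\|x+x'\|^2\leq3k$ for large $k$. So both points lie in $\rn{H}_l$ with probability at most $\Psi(2r/\sqrt3)\leq e^{-2r^2/3}$. The squared distance between two independent points of $\mu^k$ is a sum of $k$ i.i.d.\ non-negative terms of mean $2$. By Chernoff's bound, it is less than $3k/2$ with probability at most $e^{-c_3k}$. Thus for large $k$,
\[
\EE\Bigl[\sum_l\rn{p}_l^2\Bigr]\leq n\cdot\EE\bigl[\mu^k(\Sigma\cap\rn{H}_1)^2\bigr]\leq n\bigl(e^{-2r^2/3}+e^{-c_3k}\bigr)\leq e^{-r^2/7}.
\]
By Markov's inequality, some outcome has both $\sum_lp_l\geq c_2$ and $\sum_lp_l^2\leq e^{-r^2/8}$. Lemma~\ref{lem:pieces} applies with $\epsilon_0\df c_2/4$ and $M\geq c_2^2e^{r^2/8}/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:phase}]
The lower bounds follow from Lemma~\ref{lem:top}, with $r$ of order $\epsilon^{-\alpha/(2\alpha+1)}$, and from Lemma~\ref{lem:shell}.

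For the upper bounds, let $\theta$ be a gauge, and let $\rn{u}$ have distribution function $\theta$ and be independent of $\rn{x}\sim\mu$. Then
\[
\EE\bigl[\theta(|\rn{x}|/t)\bigr]=\PP[|\rn{x}|>t\rn{u}]\leq O(t^{-\alpha})\cdot\EE[\rn{u}^{-\alpha}],\qquad
\EE[\rn{u}^{-\alpha}]=1+\alpha\int_0^1\frac{\theta(u)}{u^{\alpha+1}}\,du.
\]
Both tails of $\mu$ are bounded below for $t\leq1$. So whenever this integral converges, $\mu$ is $(\theta,R)$-heavy for some $R$ that does not depend on $k$.

If $\alpha<2$, we take $\theta(u)\df\min\{1,u^2\}$, for which $\Lambda_k(\theta)\leq1$. If $\alpha\geq2$, we take $\theta(u)\df u^\alpha/\log^2(e/u)$ on $(0,1]$, which defines a gauge with $L=3\cdot2^\alpha$. Considering $u\leq k^{-1/\alpha}$ and $u>k^{-1/\alpha}$ separately shows that $\Lambda_k(\theta)\leq k^{1-2/\alpha}\log^2(ek)$. In both cases the integral converges. By Theorem~\ref{thm:NS}, the hypothesis of Theorem~\ref{thm:learn} then holds with $D=O(\epsilon^{-O(1)}\Lambda_k(\theta))$, which gives the stated bounds.
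\end{proof}

\begin{remark}
In the $k$-PAC model of~\cite{CM24}, a sample of $kn$ vertices contains $n$ disjoint $k$-tuples, which are independent points of $\mu^k$. So when $\mu$ satisfies~\eqref{eq:heavy}, Theorem~\ref{thm:main} yields an improper learner in that model that reads only polynomially many of the labels.
\end{remark}

\begin{remark}
Two ranges of power tails are not settled here. For $\alpha=2$, the bounds on $\log N(\mu^k,\epsilon)$ are polynomial from below and quasi-polynomial from above, although Theorem~\ref{thm:main} shows that uniform noise stability fails. For $\alpha>4$, Lemma~\ref{lem:shell} gives the lower bound $\exp(k^{1/2-o(1)})$, so such tails do not improve on the Gaussian exponent; we do not claim that our upper bound is sharp there.
\end{remark}

\end{document}
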